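# How Fast Can a Causal Model Forget Its Training Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

The best predictor of an outcome from its causal parents is the same in every environment. This suggests that a trained causal model need not reveal which population it was trained on. We determine how far this holds with $n$ samples, when two environments share their causal mechanism and their feature densities differ by a factor of at most $B$. For high-dimensional linear mechanisms with margin $\gamma$, the smallest distinguishing advantage that an accurate learner can guarantee is $\Theta(\min\{1,\gamma^{-1}\sqrt{\log B/\log n}\})$. Advantage $\delta$ therefore costs $B^{\Theta(1/(\gamma\delta)^2)}$ samples, although differential privacy costs only $\mathrm{poly}(1/\gamma)$. For a fixed nontrivial class of binary mechanisms, the advantage is $\Theta(1/\log n)$ if the Littlestone dimension is finite. Otherwise, at every sample size, an accurate model leaks nearly as much as one raw record can. The constant in this last bound is exact for thresholds.

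## 1 Introduction

A hospital that publishes a classifier may wish to conceal its patient mix as well as its individual patients. Attacks on such secrets are called *distribution inference* (Ateniese et al., 2015; Suri & Evans, 2022). Differential privacy does not rule them out, because a change of population affects a constant fraction of the records.

Causal learning appears well suited to this threat. Tople, Sharma and Nori (2020) base their case for the privacy of causal models on the invariance of the optimal causal predictor across environments. The proof of their Corollary 2 argues that, with infinite data, the trained model no longer depends on the training distribution. Hartmann et al. (2023) observe that least squares still depends on it when the sample is finite. We ask the question between these two observations, which we have not found in the literature: *how little can the best possible causal learner reveal about its environment?*

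**Our Approach.** We give the learner the true causal parents, a correctly specified model class and unlimited computation. We require only constant accuracy, and minimize the worst-case advantage of an adversary who must tell two environments apart. Even then, **a causal model can forget its environment at best logarithmically fast, and for some mechanisms it cannot forget at all.**

Our contributions are the following.

- For margin classifiers we prove bounds that match up to constants in $n$, $B$ and $\gamma$ simultaneously. A randomized support vector machine is optimal among all learners.
- For every class of Littlestone dimension $d$ we achieve advantage $O(d\log(2d)\log B/\log n)$, even with noisy labels. The dependence on $n$ and $B$ is optimal.
- For every class of infinite Littlestone dimension, expected error $\alpha$ forces advantage at least $(1-2\alpha)\frac{B-1}{B+1}$. This constant cannot be improved.

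## 2 Invariance Property of Causal Models

### 2.1 Background: Causal Model

Let $Y\in\{\pm1\}$ be the outcome and $X\in\mathcal X$ its parents in a structural causal graph. Interventions on variables other than $Y$ may change the law of $X$, but they preserve the law of $Y$ given $X$. A causal learner sees only $(X,Y)$.

A *problem* is a set $\mathcal D$ of laws of $(X,Y)$. We study three kinds.

- $\mathcal M_{\gamma,p}$: the domain is the unit ball of $\mathbb R^p$, and $Y\langle w,X\rangle\ge\gamma$ almost surely for some unit vector $w$.
- $\mathcal D(\mathcal H)$: $Y=f(X)$ for some $f$ in a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$.
- $\mathcal D^+(\mathcal H)$: labels may be noisy, but some $f\in\mathcal H$ is Bayes optimal.

The last two are the deterministic and probabilistic settings of Tople et al. (2020, Theorem 1). For them we take $\mathcal X$ countable. The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree, with points at its nodes and the two labels on the edges below each node, whose every root-to-leaf path is consistent with some member of $\mathcal H$ (Littlestone, 1988).

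Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.2 Leakage of the Environment

**Definition 1 (Overlap).** Laws $D,D^*$ are *$B$-overlapping* if they share the conditional law of $Y$ given $X$ and their feature marginals satisfy $1/B\le dP^*/dP\le B$.

**Definition 2 (Leakage).** A learner $A$ maps any $n$ examples to a random classifier. Let $A(D)$ be the law of its output on a sample from $D^n$. It is *$\alpha$-accurate* on $\mathcal D$ if its expected 0-1 error exceeds the Bayes error by at most $\alpha$ for every $D\in\mathcal D$. Its *leakage* is
$$\Lambda(A)=\sup\{\mathrm{TV}(A(D),A(D^*)):\ D,D^*\in\mathcal D\text{ are }B\text{-overlapping}\}.$$
We write $\Lambda_n(\mathcal D)$ for the infimum of $\Lambda(A)$ over $\alpha$-accurate learners.

Total variation is the largest difference between an adversary's true and false positive rates. Publishing one raw record gives advantage at most $\frac{B-1}{B+1}$, with equality for some pairs.

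### 2.3 Randomizing the Error Budget

Invariance enters our two decaying upper bounds through one fact. Excess risk is the integral, against the feature marginal, of a nonnegative function that does not depend on the environment. So is the hinge risk. Either risk $\mathcal R$ therefore satisfies
$$\mathcal R_D/B\le\mathcal R_{D^*}\le B\,\mathcal R_D \tag{1}$$
on $B$-overlapping laws.

Let $\widehat{\mathcal R}_S$ estimate $\mathcal R_D$ over a model class. Call $S$ *typical* if $\sup|\widehat{\mathcal R}_S-\mathcal R_D|\le n^{-3/8}$. Our learners draw $s$ uniformly from $[-\frac14\log n,-\frac18\log n]$ and then use only the set
$$V_S(s)=\{h:\widehat{\mathcal R}_S(h)\le e^s\}.$$

**Lemma 1.** *Let $B\ge2$, $n\ge256$ and $q\ge1$. Suppose each set $V$ of this form is assigned a point $z_V$ of a metric space and a number $\Phi(V)$ in a fixed interval of length $\Gamma$, such that*
$$V\subseteq V'\ \Longrightarrow\ \mathrm{dist}(z_V,z_{V'})^q\le\Phi(V')-\Phi(V). \tag{2}$$
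*If $S,S^*$ are typical for two $B$-overlapping laws, then*
$$\mathbb E_s\,\mathrm{dist}(z_{V_S(s)},z_{V_{S^*}(s)})\le2\left(\frac{16\,\Gamma\log B}{\log n}\right)^{1/q}.$$

*Proof.* Put $b=2\log B$. Since $e^s\ge n^{-1/4}$, we have $B(e^s+n^{-3/8})+n^{-3/8}\le e^{s+b}$. By (1), both $V_S(s)$ and $V_{S^*}(s)$ lie inside both $V_S(s+b)$ and $V_{S^*}(s+b)$.

Write $\phi(s)=\Phi(V_S(s))$, and define $\phi^*$ likewise. Apply the triangle inequality through each of the two larger sets and average. By (2) and concavity, the distance is at most
$$2\left(\frac{\phi(s+b)-\phi(s)+\phi^*(s+b)-\phi^*(s)}2\right)^{1/q}.$$
Over any interval, the integral of $\phi(s+b)-\phi(s)$ telescopes to at most $b\Gamma$, and the same holds for $\phi^*$. Our interval has length $\frac18\log n$, so Jensen's inequality gives the claim. ∎

## 3 Main Result: Optimal Rates of Forgetting

### 3.1 Large-Margin Mechanisms

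**Theorem 1.** *Let $0<\alpha\le\frac1{10}$, $0<\gamma\le\frac14$, $B\ge2$ and $n\ge(C/(\alpha\gamma))^{16}$.*

1. *In every dimension $p$,*
$$\Lambda_n(\mathcal M_{\gamma,p})\le \frac{C\sqrt{\log(2/\alpha)}}{\gamma}\sqrt{\frac{\log B}{\log n}}.$$
2. *If $p\ge C\gamma^{-2}\log n$, then*
$$\Lambda_n(\mathcal M_{\gamma,p})\ge c\,\min\left\{1,\ \frac1\gamma\sqrt{\frac{\log B}{\log n}}\right\}.$$

For fixed $\alpha$ and small $\delta$, leakage $\delta$ in all dimensions thus takes $B^{\Theta(1/(\gamma\delta)^2)}$ samples.

*Proof Sketch.* The learner takes the shortest weight vector within a random hinge-loss budget and adds Gaussian noise. Shortest vectors of nested convex sets satisfy (2) with $q=2$.

For the lower bound we place environments on an infinite tree. Along some edges the separating direction turns by a small random angle $\theta$. Independent turns accumulate diffusively, so all vertices within distance $R\approx\theta^{-2}$ share a separator. More distant vertices are invisible in $n$ samples once $R\approx\log n/\log B$. The remaining edges form expanders, which prevent a learner with small leakage from using much besides the current direction. Gaussian hypercontractivity then shows that one turn changes the output law by order $\min\{1,\theta/\gamma\}$. The full proof is in Suppl. Section A.

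### 3.2 Mechanisms of Finite Littlestone Dimension

**Theorem 2.** *Let $|\mathcal H|\ge3$, $d=\mathrm{Ldim}(\mathcal H)<\infty$, $0<\alpha\le\frac1{10}$, $B\ge2$ and $n\ge(Cd/\alpha)^8$. Then*
$$c\,\min\left\{1,\frac{\log B}{\log n}\right\}\le\Lambda_n(\mathcal D(\mathcal H))\le\Lambda_n(\mathcal D^+(\mathcal H))\le C\,d\log(2d)\,\frac{\log B}{\log n}.$$

*Proof Sketch.* About $\log n/\log B$ shifts turn a common point into an unseen one, and one of these shifts must change the prediction there. For the upper bound we give each subset of $\mathcal H$ a distribution on classifiers, so that (2) holds in total variation with $q=1$. See Suppl. Section B.

Taking $B\ge n$ shows why overlap must be quantified. If the environments merely share a support, every such class has leakage bounded away from zero.

### 3.3 Mechanisms That Cannot Forget

**Theorem 3.** *Let $B>1$ and $0<\alpha<\frac12$. If $\mathrm{Ldim}(\mathcal H)=\infty$, then every $\alpha$-accurate learner for $\mathcal D(\mathcal H)$, with any sample size, satisfies*
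$$\Lambda(A)\ge(1-2\alpha)\frac{B-1}{B+1}.$$
*For thresholds on $\mathbb Q\cap[0,1]$, $\Lambda_n(\mathcal D(\mathcal H))$ converges to exactly this value.*

*Proof Sketch.* On a suitable finite subdomain, the predictions identify one training point with probability nearly $1-2\alpha$. Random reweightings turn that point into a test between environments. For thresholds, releasing an order statistic of log-uniform rank is optimal. See Suppl. Section C.

Finite Littlestone dimension characterizes PAC learnability under approximate differential privacy (Alon et al., 2022). Theorems 2 and 3 therefore link invariance and privacy in both directions.

**Corollary 1.** *Fix $B>1$ and $0<\alpha\le\frac1{10}$. A class $\mathcal H$ has $\alpha$-accurate learners with leakage tending to zero if and only if it is PAC learnable with approximate differential privacy.*

## 4 Implementation and Scope

The learner in Theorem 1 solves one convex program, and its guarantee covers release of the noisy weights. The learner in Theorem 2 may be improper and is not claimed to be efficient. All lower bounds allow improper learners and use only finitely many label queries to the released model.

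The bounds are minimax: the hard pair of environments may depend on $n$ and on the learner. They are compatible with consistency in each fixed environment. We report no experiments.

## 5 Related Work

**Causal learning and distribution inference.** The closest works are Tople et al. (2020) and Hartmann et al. (2023). The latter identify three sources of leakage: changes in the conditional mean, misspecification, and finite data. They exhibit the third for least squares. We eliminate the first two and determine the size of the third over all learners. Definition 2 is a worst-case form of the game of Suri and Evans (2022).

**Privacy and replicability.** Margin classifiers can be learned privately (Nguyen et al., 2020) and replicably (Kalavasis et al., 2024) from $\mathrm{poly}(1/\gamma)$ samples. Littlestone classes can be learned privately from $O(d\log d)$ samples (Moran & Yan, 2026). These guarantees compare neighboring datasets or two samples from one distribution. Bun et al. (2023, Lemma C.3) extend replicability to nearby distributions, but their bound is useful only at total variation distance $O(1/n)$. Our environments are a constant distance apart. Blondal et al. (2025) separate margin classes from Littlestone classes through list replicability. Here both kinds have vanishing leakage, at different rates.

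**Techniques.** Interleaved version spaces appear in Ghazi et al. (2021), and random error thresholds in Bun et al. (2023). Output perturbation follows Chaudhuri et al. (2011). The selection rule in Lemma 2, with its witness sets and geometric rank weights, is essentially that of Moran and Yan (2026). We add the potential inequality for arbitrary nested classes. The Ramsey step in Theorem 3 follows Alon et al. (2019).

The lower bound in Theorem 1 draws on geometric noise graphs (Feige & Schechtman, 2002), locally tree-like embeddings (Charikar et al., 2007), degree reduction by expanders (Papadimitriou & Yannakakis, 1991), and subadditivity of rotation sensitivity (Kindler et al., 2018).

## 6 Conclusion and Future Work

For a class of binary causal mechanisms, the training environment can be hidden exactly when individual records can. The costs are very different: for margin classifiers, hiding the environment takes exponentially more data. We have not determined the best dependence on $d$ in Theorem 2, the margin rate in low dimension, or the cost of learning the parents from data.

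# Supplementary Material

## A Large-Margin Mechanisms

### A.1 Proof of the Upper Bound in Theorem 1

On the ball $\|w\|\le1/\gamma$, let $\mathcal R_D(w)=\mathbb E(1-Y\langle w,X\rangle)_+$ and let $\widehat{\mathcal R}_S$ be its empirical version. The standard Rademacher bound gives $\mathbb E\sup|\widehat{\mathcal R}_S-\mathcal R_D|=O(1/(\gamma\sqrt n))$. The loss lies in $[0,2/\gamma]$. By McDiarmid's inequality, $S$ is atypical with probability at most $\exp(-c\gamma^2n^{1/4})\le1/n$.

The set $V=V_S(s)$ is closed and convex. It contains the true unit separator scaled by $1/\gamma$. Let $w_V$ be its shortest vector. The learner releases $w_V+\sigma G$, where $G$ is standard Gaussian and $\sigma^{-2}=8\log(2/\alpha)$. On inputs with $V$ empty it releases anything.

**Accuracy.** For typical $S$,
$$\Pr[Y\langle w_V,X\rangle<\tfrac12]\le2\mathcal R_D(w_V)\le4n^{-1/8}.$$
The noise destroys a margin of $\frac12$ with probability at most $e^{-1/(8\sigma^2)}=\alpha/2$. The expected error is at most $\alpha/2+4n^{-1/8}+1/n\le\alpha$.

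**Leakage.** If $V\subseteq V'$, optimality of $w_{V'}$ gives $\langle w_{V'},w_V-w_{V'}\rangle\ge0$. Hence
$$\|w_V-w_{V'}\|^2\le\|w_V\|^2-\|w_{V'}\|^2.$$
This is (2) with $q=2$, $\Phi(V)=-\|w_V\|^2$ and $\Gamma=\gamma^{-2}$. Gaussians with covariance $\sigma^2I$ and means $w,w'$ are within total variation $\|w-w'\|/(2\sigma)$. Using the same $s$ in both environments, convexity of total variation and Lemma 1 give
$$\Lambda(A)\le\frac2n+\frac4{\sigma\gamma}\sqrt{\frac{\log B}{\log n}}.\qquad∎$$

### A.2 Proof of the Lower Bound in Theorem 1

We use two published facts.

**Fact 1** (Backhausz et al., 2015, Theorems 2.2 and 3.1). Consider a square-integrable process on the 3-regular tree that is a measurable, automorphism-equivariant function of i.i.d. vertex labels. Its values at adjacent vertices have correlation at most $2\sqrt2/3$.

**Fact 2** (Gaussian hypercontractivity; see O'Donnell, 2014, Chapter 11). Let $v,v'$ be standard Gaussian vectors with correlation $\rho\in[0,1]$. If $S$ has Gaussian measure $a$, then $\Pr[v\in S,\ v'\in S]\le a^{2/(1+\rho)}$.

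Fix an $\alpha$-accurate learner $A$ with leakage $\Lambda$, and set
$$k=\left\lfloor\frac1{16\gamma^2}\right\rfloor,\qquad m=\lceil160\log n\rceil,\qquad R=\left\lceil\frac{\log n}{\log B}\right\rceil,\qquad\theta=\frac1{2\sqrt R}.$$
We work in $\mathbb R^{km}\subseteq\mathbb R^p$. The proof has four parts.

**I. A TREE OF ENVIRONMENTS.** Split $v\in\mathbb R^{km}$ into $k$ blocks of length $m$. Let $x_j(v)$ equal $\mathrm{sign}(v)/\sqrt m$ on block $j$ and zero elsewhere. Let $E_v$ be uniform on the $2k$ examples $(x_j(v),+1)$ and $(-x_j(v),-1)$. All these points lie in one finite set. We restrict classifiers to that set, so there are finitely many outputs.

Take the infinite 4-regular tree, with one red edge and three black edges at each vertex. Give a root $o$ a standard Gaussian vector $v_o$. Moving outward, copy the vector across each black edge. Across each red edge, replace $v$ by $v\cos\theta+z\sin\theta$, with a fresh standard Gaussian $z$.

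Two vertices separated by $r$ red edges have correlation $\cos^r\theta$. The law of this Gaussian field is therefore invariant under color-preserving automorphisms. For each vertex $u$, define
$$D_u=\frac1Z\sum_{u'}B^{-12\,\mathrm{dist}(u,u')}E_{v_{u'}},\qquad\mu_u=A(D_u),$$
where $Z\ge1$ normalizes the sum. The vertices at distance $r$ have total unnormalized weight at most $4^rB^{-12r}\le B^{-10r}$. So $u$ itself has weight at least $0.99$, and the vertices beyond distance $R$ have weight at most $n^{-2}$.

The law $D_u$ need not be separable. We apply the guarantees of $A$ only to the truncations constructed next.

**II. ADJACENT VERTICES HAVE CLOSE OUTPUT LAWS.** Let $\mathcal N$ be the ball of radius $R+1$ around $o$. Then $|\mathcal N|\le4^{R+2}\le64n^2$.

For $u\in\mathcal N$, the correlation between $v_u$ and $v_o$ is at least $1-(R+1)\theta^2/2\ge\frac34$. Thus $\langle x_j(v_u),x_j(v_o)\rangle$ is an average of $m$ independent signs with mean at least $\frac2\pi\arcsin\frac34>\frac12$. Let $\mathcal G$ be the event that all these inner products are at least $\frac14$. By Hoeffding's inequality and $k\le n$,
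$$\Pr[\mathcal G^c]\le64n^2k\,e^{-m/32}\le1/n.$$
On $\mathcal G$, the unit vector $k^{-1/2}\sum_jx_j(v_o)$ labels every example from $\mathcal N$ correctly, with margin at least $1/(4\sqrt k)\ge\gamma$.

Let $u$ be a neighbor of $o$. For $t=0,\frac1{24},\dots,1$, mix the laws $E_{v_{u'}}$ over $u'\in\mathcal N$, with weights proportional to
$$B^{-12[(1-t)\,\mathrm{dist}(o,u')+t\,\mathrm{dist}(u,u')]}.$$
One step in $t$ changes each unnormalized weight by a factor of at most $B^{1/2}$, and each normalized weight by a factor of at most $B$. On $\mathcal G$, consecutive mixtures are therefore $B$-overlapping members of $\mathcal M_{\gamma,p}$.

The end mixtures are within $n^{-2}$ of $D_o$ and $D_u$, so their output laws are within $1/n$ of $\mu_o$ and $\mu_u$. Consequently,
$$\mathbb E\,\mathrm{TV}(\mu_o,\mu_u)\le\delta:=24\Lambda+3/n. \tag{3}$$
Accuracy on the mixture with $t=0$ also gives
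$$\mathbb E\,\mathbb E_{h\sim\mu_o}\mathrm{err}_{E_{v_o}}(h)\le\frac{\alpha}{0.99}+\frac2n\le\frac18. \tag{4}$$

**III. THE OUTPUT DEPENDS ALMOST ONLY ON THE ROOT VECTOR.** Define $\bar\mu(v)=\mathbb E[\mu_o\mid v_o=v]$, and condition on $v_o=v$. The black component $\mathcal T$ of $o$ is a 3-regular tree whose vertices all carry $v$.

For $u\in\mathcal T$, let $\nu_u$ be the sum of $B^{-12\,\mathrm{dist}(u,u')}E_{v_{u'}}$ over the vertices $u'$ behind the red edge of $u$. The measures $\nu_u$ are conditionally i.i.d., and
$$D_u=\frac1Z\sum_{u'\in\mathcal T}B^{-12\,\mathrm{dist}(u,u')}(E_v+\nu_{u'}).$$
Fact 1 therefore applies to $F_u=\mathbf 1\{\mu_u(h)>t\}$, for every classifier $h$ and level $t$.

Let $u$ be a black neighbor of $o$, and let $F_o'$ be a conditionally independent copy of $F_o$. Because $F$ is binary,
$$\mathbb E|F_o-F_u|\ge2\left(1-\tfrac{2\sqrt2}3\right)\mathrm{Var}(F_o)\ge\tfrac1{18}\,\mathbb E|F_o-F_o'|.$$
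Integrate over $t$, sum over $h$, and average over $v$. Jensen's inequality and (3) give
$$\mathbb E\,\mathrm{TV}(\mu_o,\bar\mu(v_o))\le18\delta.$$
By invariance of the field, the same bound holds at the red neighbor of $o$, with the same function $\bar\mu$.

For independent standard Gaussians $v,z$, write
$$\Delta(\varphi)=\mathbb E\,\mathrm{TV}\big(\bar\mu(v),\bar\mu(v\cos\varphi+z\sin\varphi)\big).$$
Applying (3) across the red edge yields
$$\Delta(\theta)\le37\delta. \tag{5}$$

**IV. ACCURACY FORCES SENSITIVITY TO ROTATION.** Let $S_{h,t}=\{v:\bar\mu(v)(h)>t\}$, and let $a_{h,t}$ be its Gaussian measure. Then $\pi(h,dt)=a_{h,t}\,dt$ is a probability measure on pairs $(h,t)$.

Put
$$\xi_h(v)=\frac12-\mathrm{err}_{E_v}(h)=\frac1k\sum_{j=1}^k\frac{h(x_j(v))-h(-x_j(v))}4 .$$
By (4), the $\pi$-average of $\mathbb E[\xi_h\mid S_{h,t}]$ is at least $\frac38$. This conditional mean never exceeds $\frac12$. It is therefore at least $\frac14$ on a set of pairs of $\pi$-measure at least $\frac12$. Call those pairs *good*.

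For fixed $h$, the $k$ summands are independent, centered and in $[-\frac12,\frac12]$. For a good pair, Jensen's inequality and Hoeffding's lemma give
$$a_{h,t}\,e^{k/4}\le\mathbb E\,e^{k\xi_h}\le e^{k/8},$$
so $a_{h,t}\le e^{-k/8}$.

For $0\le\varphi\le\pi/2$ we have $2/(1+\cos\varphi)\ge1+\varphi^2/4$. Write $v'=v\cos\varphi+z\sin\varphi$ and apply Fact 2 to the good pairs:
$$\Delta(\varphi)=\sum_h\int_0^1\Pr[v\in S_{h,t},\ v'\notin S_{h,t}]\,dt\ \ge\ \tfrac12\big(1-e^{-k\varphi^2/32}\big).$$

Take $J=\lceil1/(\theta\sqrt k)\rceil$. Then $k^{-1/2}\le J\theta\le\frac32<\frac\pi2$, so $\Delta(J\theta)\ge\frac1{66}$. All consecutive pairs in the sequence $v\cos(i\theta)+z\sin(i\theta)$ have the same joint law. The triangle inequality thus gives $\Delta(J\theta)\le J\Delta(\theta)$. Together with (5),
$$37\left(24\Lambda+\frac3n\right)\ge\frac1{132}\min\left\{1,\sqrt{\frac{k}{4R}}\right\}.$$
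Finally, $k\ge\max\{1,1/(32\gamma^2)\}$ and $R\le2\max\{1,\log n/\log B\}$. The right side is at least $c/\sqrt{\log n}$, so the term $3/n$ can be absorbed. The stated bound follows. ∎

## B Finite Littlestone Dimension

### B.1 Proof of the Lower Bound in Theorem 2

Since $|\mathcal H|\ge3$, two functions $f,g\in\mathcal H$ agree at some $x_0$ and differ at some $x_1$. Let $P_i$ be supported on these two points, with $P_i(x_1)/P_i(x_0)=B^{-i}$. Under either labeling, consecutive environments are $B$-overlapping.

Under $P_0$, the learner errs at $x_1$ with probability at most $2\alpha$. Its output laws for $f$ and $g$ are then at distance at least $1-4\alpha\ge\frac35$.

Let $I=\lceil\log(4n)/\log B\rceil$. Under $P_I$ the sample contains $x_1$ with probability at most $\frac14$, so the two output laws are within $\frac14$. The triangle inequality gives $\frac35\le2I\Lambda+\frac14$. Hence $\Lambda\ge1/(6I)$. ∎

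### B.2 Proof of the Upper Bound in Theorem 2

The $\epsilon$-net theorem (Blumer et al., 1989) supplies $\ell=O(d)$ with the following property. For any distribution and any set family of VC dimension at most $d$, some set of at most $\ell$ support points meets every member of measure greater than $\frac12$. Take $\ell\ge d+1$ and $K=3\ell+2$.

For $V\subseteq\mathcal H$, let $\overline V$ consist of the functions whose restriction to any set of at most $\ell$ points agrees with some member of $V$.

**Lemma 2.** *Each nonempty $V\subseteq\mathcal H$ can be assigned a distribution $\mu_V$ on $\overline V$ and a number $W(V)\in[K^{-d},\frac32]$, such that*
$$V\subseteq V'\ \Longrightarrow\ \mathrm{TV}(\mu_V,\mu_{V'})\le2\log W(V')-2\log W(V).$$

*Proof.* **I. WITNESSES.** Let $u$ be a sequence of examples consistent with $\mathcal H$. Define $g_u(x)$ as the label that leaves the larger Littlestone dimension among hypotheses consistent with $u$, with a fixed rule for ties. The empty class has dimension $-1$.

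Call $u$ a *mistake sequence* if each of its examples contradicts the predictor of the preceding prefix. Each such example lowers the dimension, so $|u|\le d$. Let $Z_u$ be the set of members of $\overline{\mathcal H}$ consistent with $u$.

Suppose $g\in Z_u$ and $g(x)\ne g_u(x)$. Appending $(x,g(x))$ gives a sequence consistent with $\mathcal H$, because $\ell\ge d+1$. It is thus a longer mistake sequence.

For each $g\in\overline{\mathcal H}$, fix a longest mistake sequence $u(g)$ consistent with $g$. Put
$$r(g)=|u(g)|,\qquad N(g)=Z_{u(g)},\qquad\omega(g)=K^{-r(g)}.$$
We have shown that
$$g\in Z_u\ \Longrightarrow\ r(g)\ge|u|,\quad\text{with strict inequality if }g\ne g_u. \tag{6}$$
In particular $g=g_{u(g)}$, and every other $h\in N(g)$ has $r(h)>r(g)$.

**II. SELECTION.** Process $\overline V$ in increasing order of $r$. Select $h$ unless it lies in $N(g)$ for a selected $g$ of smaller rank. Let $M$ be the selected set. The sets $N(g)$ with $g\in M$ cover $\overline V$, and $N(g)\cap M=\{g\}$ for each $g\in M$.

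For every function $g$ there is a set $F$ of at most $\ell$ points on which at most one member of $M$ agrees with $g$:

- If $g\notin\overline V$, take points on which no member of $V$ agrees with $g$. Then no member of $\overline V$ does.
- Otherwise $g\in N(g')$ for some $g'\in M$. Take the points of $u(g')$.

We claim that every mistake sequence $u$ satisfies
$$\omega\big((M\cap Z_u)\setminus\{g_u\}\big)\le\tfrac12K^{-|u|}. \tag{7}$$
Use downward induction on $|u|$. For $|u|=d$ the set is empty by (6). Otherwise take the set $F$ for $g_u$. At most one function counted in (7) agrees with $g_u$ on $F$, and its weight is at most $K^{-|u|-1}$.

The other functions lie in at most $\ell$ sets $Z_{u'}$ with $|u'|=|u|+1$. By (6) and induction, each of these has $\omega(M\cap Z_{u'})\le\frac32K^{-|u|-1}$. Since $1+\frac32\ell=K/2$, the claim follows.

Set $W(V)=\omega(M)$ and $\mu_V=\omega|_M/W(V)$. The set $M$ is nonempty, so $W(V)\ge K^{-d}$. Applying (7) to the empty sequence gives $W(V)\le\frac32$.

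**III. NESTED CLASSES.** Let $V\subseteq V'$ have selected sets $M,M'$ and weights $W,W'$. Each $h\in M\setminus M'$ lies in $N(g)$ for some $g\in M'$ with $g\ne h$. This $g$ is not in $M$, since otherwise $N(g)\cap M=\{g\}$.

Summing (7) over $u=u(g)$ with $g\in M'\setminus M$ gives $\omega(M\setminus M')\le\frac12\omega(M'\setminus M)$. Hence $W'-W\ge\frac12\omega(M'\setminus M)\ge0$, and
$$\mathrm{TV}(\mu_V,\mu_{V'})=\frac{\omega(M'\setminus M)}{W'}\le2\left(1-\frac W{W'}\right)\le2\log\frac{W'}W.\qquad∎$$

**The learner.** Let $\mathcal R_D$ be excess risk. Let $\widehat{\mathcal R}_S$ be empirical error minus its minimum over $\mathcal H$. The learner outputs a draw from $\mu_{V_S(s)}$.

The VC dimension of $\mathcal H$ is at most $d$, so the expected uniform deviation is $O(\sqrt{d/n})$. By McDiarmid's inequality, $S$ is typical with probability at least $1-1/n$. Lemma 1, with $q=1$ and $\Gamma=2\log(\frac32K^d)$, bounds the leakage by $2/n+32\Gamma\log B/\log n$.

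**Accuracy.** Let $f\in\mathcal H$ be Bayes optimal and put $d\nu=|\mathbb E[Y\mid X]|\,dP$. Then $\mathcal R_D(g)=\nu(g\ne f)$. For typical $S$, every $h\in V=V_S(s)$ has risk at most $\epsilon=2n^{-1/8}$.

Suppose some $g\in\overline V$ has risk above $2\epsilon$. Under $\nu$ conditioned on $\{g\ne f\}$, each set $\{h=f\}$ with $h\in V$ has measure above $\frac12$. A net for these sets gives at most $\ell$ points on which no member of $V$ agrees with $g$, a contradiction. The expected excess risk is therefore at most $4n^{-1/8}+1/n\le\alpha$. ∎

## C Infinite Littlestone Dimension

Write $\beta=(B-1)/(B+1)$.

### C.1 Proof of the Lower Bound in Theorem 3

A class of infinite Littlestone dimension contains thresholds of every finite length (Alon et al., 2019, Theorem 3, after Shelah and Hodges). That is, for every $N$ there are points $x_1,\dots,x_N$ and functions $f_1,\dots,f_N\in\mathcal H$ with $f_i(x_j)=+1$ exactly when $i\le j$. Order these points by index.

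Fix the learner and $n$. Let $M$ be a large even integer and $L=4M^6$. Below, $o(1)$ refers to $M\to\infty$.

**I. FINDING A TRAINING POINT.** For a sample $S$ and possibly equal points $u,u'$, put
$$q(S,u,u')=\Pr[h(u)=h(u')=+1\mid S].$$
The *type* of $(S,u,u')$ records the sample labels and the order relations among its $n+2$ points. There are finitely many types. Apply Ramsey's theorem once per type, coloring by a rounded value of $q$. For large $N$ this gives an arbitrarily large subdomain on which $q$ varies by at most $1/L$ within each type.

In this subdomain choose points $z_i$ and blocks $I_i$ of size $L$ with
$$I_0<z_1<I_1<\dots<z_M<I_M.$$
Label the first half of the $z_i$ negative and the rest positive. All training samples are drawn from these $M$ examples.

Let $a_i$ be the fraction of $I_i$ that the output labels positive. Let $J$ be the least $i$ with $|a_i-a_{i-1}|>M^{-2}$, or $\bot$ if there is none.

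If $z_i\notin S$, then $I_{i-1}$, $z_i$ and $I_i$ lie in the same gap of the sample. Expanding the square gives
$$\mathbb E[(a_i-a_{i-1})^2\mid S]\le4/L=M^{-6}.$$
By Markov's inequality and a union bound,
$$\Pr[J\ne\bot,\ z_J\notin S\mid S]\le1/M. \tag{8}$$

Now draw $S$ uniformly. For $z_i\notin S$, the quantities $\mathbb E[a_i\mid S]$ and $\Pr[h(z_i)=+1\mid S]$ differ by at most $1/L$. Accuracy therefore gives
$$\mathbb E\,\frac1M\Big(\sum_{i\le M/2}a_i+\sum_{i>M/2}(1-a_i)\Big)\le\alpha+\frac1L+\frac nM.$$
When $J=\bot$, all the $a_i$ are within $1/M$ of each other. The quantity inside the expectation is then at least $\frac12(1-1/M)$. Hence $\Pr[J=\bot]\le2\alpha+o(1)$.

**II. TESTING THE ENVIRONMENT.** Choose independent uniform signs $\sigma_1,\sigma_3,\dots$, and set $\sigma_{2i}=-\sigma_{2i-1}$ and $\sigma_\bot=0$. Define $P_\sigma(z_i)=(1+\beta\sigma_i)/M$. The environments $P_\sigma$ and $P_{-\sigma}$ are $B$-overlapping, so
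$$2\Lambda(A)\ge\mathbb E_{P_\sigma}\sigma_J-\mathbb E_{P_{-\sigma}}\sigma_J.$$
Average over $\sigma$ and change measure to a uniform sample $(z_{i_1},\dots,z_{i_n})$:
$$\Lambda(A)\ge\mathbb E_{S,h}\,\mathbb E_\sigma\Big[\sigma_J\prod_{t=1}^n(1+\beta\sigma_{i_t})\Big].$$
The inner expectation is zero if $J=\bot$. It equals $\beta$ if $z_J\in S$ and the sample points come from distinct sign pairs. By (8), the remaining cases have probability at most $(n^2+1)/M$, and in them its absolute value is at most $2^n$. Thus $\Lambda(A)\ge\beta(1-2\alpha)-o(1)$. ∎

### C.2 Sharpness for Thresholds

A threshold $t$ labels $x$ positive exactly when $x>t$. Draw $j\in\{1,\dots,\lfloor\sqrt n\rfloor\}$ with probability $1/(jH)$, where $H\sim\frac12\log n$ normalizes. Output the threshold at the $j$-th largest negative example, counted with multiplicity. If there are fewer than $j$ negative examples, output $-\infty$.

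Let $p_-$ be the mass of the negative points. Let $Q$ be their nonincreasing quantile map on $(0,p_-)$, and set $Q(u)=-\infty$ for $u\ge p_-$. The output has the law of $Q(U)$, where $U$ is the $j$-th smallest of $n$ uniform variables. Its error is at most $U$, so its expected error is at most $n^{-1/2}$.

Averaging the order-statistic densities over $j$ shows that $U$ has density
$$\frac{\Pr[1\le\mathrm{Bin}(n,u)\le\sqrt n]}{Hu}.$$
The numerator is $1-o(1)$ uniformly on $I=[\frac{\log n}n,\frac1{2\sqrt n}]$. The interval $\log I$ has length $T=(1-o(1))H$. At a cost of $o(1)$ in total variation, we may therefore take $\log U$ uniform on $\log I$.

Let $P^*$ be a $B$-overlapping environment. Put $r(u)=\frac{dP^*}{dP}(Q(u))$ for $u<p_-$ and $r(u)=1$ otherwise, and let $G(u)=\int_0^ur$. Under $P^*$ the output has the law of $Q(G^{-1}(U))$. It suffices to compare $U$ with $G^{-1}(U)$.

Write $s=\log u$ and $g=G(u)/u\in[1/B,B]$. In the variable $s$, the two densities are $1/T$ and $r/(gT)$. They are supported on intervals whose corresponding endpoints differ by at most $\log B$. With $y=1-r/g=-\frac{d}{ds}\log g$, we obtain
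$$\mathrm{TV}(U,G^{-1}(U))\le\frac1T\Big(2\log B+\int_{\log I}y_+\,ds\Big).$$

We have $-b\le y\le a$, where $a=1-1/(Bg)\ge0$ and $b=B/g-1\ge0$. Convexity of $y\mapsto y_+$ gives
$$y_+\le\frac{ab}{a+b}+\frac a{a+b}\,y,\qquad\text{where}\qquad\frac{ab}{a+b}=\frac{B^2+1-B(g+1/g)}{B^2-1}\le\beta.$$
The coefficient $a/(a+b)$ is a continuous function of $g$ with values in $[0,1]$. So $\frac a{a+b}y$ is the $s$-derivative of a 1-Lipschitz function of $\log g$, and its integral is at most $2\log B$. The leakage is thus at most $\beta+4\log B/T+o(1)$, uniformly over environments.

Finally, with probability $2\alpha-2n^{-1/2}$, replace the output by a uniformly random constant classifier. For large $n$ this learner is $\alpha$-accurate and has leakage at most $(1-2\alpha)\beta+o(1)$. Thresholds on $\mathbb Q\cap[0,1]$ have infinite Littlestone dimension, so Section C.1 gives the matching lower bound. ∎
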